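\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}

\newtheorem{coro}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\lo}{\underline{\mathbf{x}}}
\newcommand{\hi}{\overline{\mathbf{x}}}

\title{\LARGE \bf On a short proof of a sufficient condition for mixed monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed monotone functions are used to bound the reachable sets of nonlinear systems. A theorem of Yang, Mickelin and Ozay states that a differentiable function on $\R^n$ is mixed monotone, under the element-wise order, on any set where each partial derivative is bounded on at least one side. In this paper, we prove this theorem in a few lines, with no case distinction and no induction on the dimension. The proof rests on one sup-inf formula, which gives a decomposition function whenever the function is bounded on boxes. We then show that this decomposition function is tight and inherits continuity and local Lipschitz continuity. The existence of tight decomposition functions is due to Yang and Ozay; our contribution is the formula and its short verification.
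\end{abstract}

\section{Introduction}

A function $f$ is mixed monotone if $f(\vx)=g(\vx,\vx)$ for some $g$ that increases in its first argument and decreases in its second. Two evaluations of such a decomposition function $g$ enclose all values of $f$ on a box. This idea has been used to study the long-term behavior of dynamical systems \cite{gouze}, \cite{smith}, and to compute finite abstractions for controller synthesis \cite{coogan}.

Coogan and Arcak \cite{coogan} found decomposition functions for maps whose partial derivatives keep their signs. Yang, Mickelin and Ozay \cite[Theorem 2]{ymo} weakened this assumption to a one-sided bound on each partial derivative. Their proof sorts the derivatives into four cases and adds a linear offset to $f$, a method later refined in \cite{khaj}. The work closest to ours is that of Yang and Ozay \cite{yo}, who removed differentiability altogether and obtained a tight decomposition function whenever the extrema of $f$ are well defined. Their construction switches between an infimum and a supremum according to the order of the arguments. Abate, Dutreix and Coogan \cite{abate} gave a continuous-time counterpart, defined for comparable arguments only.

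All of these constructions distinguish cases. In this paper, we show that no cases are needed. For $f:\R^n\to\R^m$ bounded on boxes, one can take
\[
g_i(\vx,\vy)=\sup_{\vu\le\vx}\ \inf_{\vv\le\vy} f_i(\vu\vee\vv),
\]
where $\vee$ is the element-wise maximum. First, we use this formula to prove \cite[Theorem 2]{ymo} as stated, on an arbitrary subset of $\R^n$. Secondly, we show that $g$ gives the best possible enclosures, and that it is continuous or locally Lipschitz when $f$ is. We also obtain the mixed monotonicity of two other classes considered in \cite{ymo}: univariate functions of bounded variation and, for closed invariant domains, flow maps of forward complete, locally Lipschitz systems.

\section{Preliminaries}

Vectors are written in boldface, and $x_j$ is the $j^{\rm th}$ component of $\vx$. Inequalities between vectors are element-wise, and $\vx\vee\vy$ has components $\max\{x_j,y_j\}$. A \emph{box} is a set $[\lo,\hi]=\{\vz\mid \lo\le\vz\le\hi\}$ with $\lo\le\hi$ in $\R^n$.

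\begin{defn}\label{def:mm} (Mixed Monotone Mapping \cite{ymo})
A function $f$ with values in $\R^m$ is \emph{mixed monotone} on $X\subseteq\R^n$ if there is a $g:X\times X\to\R^m$, called a \emph{decomposition function}, such that for all $\vx,\vx',\vy,\vy'\in X$:
\begin{enumerate}
\item[1.] $g(\vx,\vx)=f(\vx)$;
\item[2.] $\vx\le\vx'$ implies $g(\vx,\vy)\le g(\vx',\vy)$;
\item[3.] $\vy\le\vy'$ implies $g(\vx,\vy)\ge g(\vx,\vy')$.
\end{enumerate}
\end{defn}

Note that $g$ must be finite at every pair $(\vx,\vy)$, comparable or not. The standard use of $g$ is the following enclosure.

\begin{prop}\label{prop:encl} (Theorem 1 in \cite{coogan})
If $g$ is a decomposition function of $f$ on $X$, and $\lo\le\vz\le\hi$ are points of $X$, then $g(\lo,\hi)\le f(\vz)\le g(\hi,\lo)$.
\end{prop}

\begin{proof}
Conditions 2 and 3 give $g(\lo,\hi)\le g(\vz,\vz)\le g(\hi,\lo)$, and the middle term is $f(\vz)$.
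\end{proof}

\begin{defn} (Tight Decomposition Function \cite{yo})
A decomposition function of $f$ on $\R^n$ is \emph{tight} if, for every box $[\lo,\hi]$ and every $i$,
\[
g_i(\lo,\hi)=\inf_{[\lo,\hi]}f_i,\qquad g_i(\hi,\lo)=\sup_{[\lo,\hi]}f_i .
\]
\end{defn}

\section{Main Results}

The whole proof of the sufficient condition is in the first part below, and it uses only Definition \ref{def:mm}. The other two parts give further properties and consequences of the construction.

\subsection{A Short Proof of the Sufficient Condition}

We begin with a statement that involves no derivatives.

\begin{thm}\label{thm:main}
Let $f:\R^n\to\R^m$ be bounded on every box. Then
\begin{equation}\label{eq:g}
g_i(\vx,\vy)=\sup_{\vu\le\vx}\ \inf_{\vv\le\vy} f_i(\vu\vee\vv),\quad i=1,\dots,m,
\end{equation}
defines a decomposition function of $f$ on $\R^n$.
\end{thm}

\begin{proof}
Choosing $\vu=\vx$ bounds \eqref{eq:g} from below and puts $\vu\vee\vv$ in $[\vx,\vx\vee\vy]$. Choosing $\vv=\vy$ bounds it from above and puts $\vu\vee\vv$ in $[\vy,\vx\vee\vy]$. Hence
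\begin{equation}\label{eq:sandwich}
\inf_{[\vx,\,\vx\vee\vy]}f_i\ \le\ g_i(\vx,\vy)\ \le\ \sup_{[\vy,\,\vx\vee\vy]}f_i ,
\end{equation}
so $g$ is finite. The conditions of Definition \ref{def:mm} follow.
\begin{enumerate}
\item[1.] If $\vy=\vx$, both ends of \eqref{eq:sandwich} equal $f_i(\vx)$.
\item[2.] Raising $\vx$ enlarges the set over which the supremum is taken, so $g_i$ cannot decrease.
\item[3.] Raising $\vy$ enlarges the set over which each infimum is taken, so $g_i$ cannot increase.
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:ymo} (Theorem 2 in \cite{ymo})
Let $f:\R^n\to\R^m$ be differentiable and let $X\subseteq\R^n$. Suppose that on $X$ each $\partial f_i/\partial x_j$ takes values in an interval $(a_{ij},b_{ij})\ne(-\infty,\infty)$, where $-\infty\le a_{ij}<b_{ij}\le\infty$. Then $f$ is mixed monotone on $X$.
\end{thm}

\begin{proof}
The function $f$ is continuous, hence bounded on every box. Restrict \eqref{eq:g} to $X\times X$.
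\end{proof}

The derivative bounds are not used, in agreement with \cite{yo}. Formula \eqref{eq:g} is the lower value of a zero-sum game. The maximizer picks $\vu\le\vx$, the minimizer picks $\vv\le\vy$, and the payoff is $f_i(\vu\vee\vv)$. A larger budget never hurts a player, and when $\vx=\vy$ either player can force the outcome $\vx$. Taking a supremum over all smaller points is the classical way to make a function increasing. What we have not seen before is the coupling of the two choices through $\vu\vee\vv$.

We now compare this proof with the earlier ones. In one variable, the decomposition function of \cite{yo} is $\inf_{[x,y]}f$ if $x\le y$ and $\sup_{[y,x]}f$ otherwise. In $n$ variables, one such operator is applied for each coordinate.\footnote{We follow the restatements of \cite{yo} in \cite[Section 3]{tahir} and \cite[Proposition 6]{khaj}, and quote the nested form from memory. No proof here depends on it.} Monotonicity must then be checked on both sides of the switch and across it, and carried through the $n$ operators. In \eqref{eq:g} there is no switch, and each argument appears once, as the bound of a constraint.

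The proof in \cite{ymo} uses functions of the form
\begin{equation}\label{eq:linear}
f_i(\vz)+\mathbf{c}_i^T(\vx-\vy),\qquad z_j\in\{x_j,y_j\},
\end{equation}
and checks the signs of their derivatives in four cases. These signs imply monotonicity when $X$ is a box. For a general $X$, which Theorem \ref{thm:ymo} allows, there may be no decomposition function of this form.

\begin{Example}
Let $f(x)=x\cos x$ and $X=\pi\mathbb{Z}$. Since $f'(k\pi)=(-1)^k\in(-2,2)$, Theorem \ref{thm:ymo} applies. The difference quotient of $f$ between $k\pi$ and $(k+1)\pi$ is $(-1)^{k+1}(2k+1)$, which is unbounded in both directions. Therefore, for every constant $c$, the function $f(x)+c(x-y)$ is not increasing in $x\in X$, and $f(y)+c(x-y)$ is not decreasing in $y\in X$.
\end{Example}

\subsection{Tightness and Regularity of the Decomposition Function}

Next we show that the short construction loses neither accuracy nor continuity.

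\begin{thm}\label{thm:tight}
Let $f$ and $g$ be as in Theorem \ref{thm:main}. Then $g$ is tight. If $f$ is continuous (respectively, locally Lipschitz), then so is $g$.
\end{thm}

\begin{proof}
Fix $i$ and a box $B=[\lo,\hi]$. By \eqref{eq:sandwich}, $g_i(\lo,\hi)\ge\inf_B f_i$ and $g_i(\hi,\lo)\le\sup_B f_i$. Proposition \ref{prop:encl} gives the reverse inequalities, so $g$ is tight.

For $\vx,\vy\in B$, we have
\[
g_i(\vx,\vy)=\sup_{\vu\le\vx}\ \inf_{\vv\le\vy} f_i(\lo\vee\vu\vee\vv).
\]
Indeed, the right side is at most $g_i(\vx,\vy)$ because $\lo\vee\vu$ is an admissible choice of $\vu$ in \eqref{eq:g}. It is at least $g_i(\vx,\vy)$ because $\lo\vee\vv$ is an admissible choice of $\vv$. A change of variables gives
\[
g_i(\vx,\vy)=\sup_{\vp\ge\mathbf{0}}\ \inf_{\vq\ge\mathbf{0}} f_i\big(\lo\vee(\vx-\vp)\vee(\vy-\vq)\big).
\]
The argument of $f_i$ lies in $B$. If $\vx$ and $\vy$ each move within $B$ by at most $\delta$ in the norm $\|\cdot\|_\infty$, this argument also moves by at most $\delta$, for all $\vp$ and $\vq$. Hence $g_i$ changes by at most
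\[
\sup\big\{|f_i(\vz)-f_i(\vz')| \,:\, \vz,\vz'\in B,\ \|\vz-\vz'\|_\infty\le\delta\big\}.
\]
Since $B$ is compact, this tends to zero with $\delta$ if $f$ is continuous, and is at most a constant times $\delta$ if $f$ is locally Lipschitz. The box $B$ was arbitrary, so both claims follow.
\end{proof}

By tightness, \eqref{eq:g} agrees with the function of \cite{yo} on comparable pairs, and its enclosures on a box are never wider than those of \eqref{eq:linear}. For $f(x)=x^2$ on $[-1,1]$, it gives $[0,1]$, while the linear offset in \cite[Example 2]{ymo} gives $[-3,5]$. On the other hand, evaluating \eqref{eq:g} requires global optimization. When derivative bounds on a box are known, \eqref{eq:linear} remains the practical choice for computation.

\subsection{Functions of Bounded Variation and Flow Maps}

Two further classes are treated in \cite{ymo}, one by Jordan decomposition and the other by an embedding system. Theorem \ref{thm:main} applies to both.

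\begin{coro}\label{coro:other}
The following functions are mixed monotone on their domains:
\begin{enumerate}
\item[1.] any $\R^m$-valued function on a closed interval, or on $\R$, whose components have bounded variation on compact subintervals;
\item[2.] the flow map $\Phi_t:X\to X$, $t\ge0$, of $\dot\vx=f(\vx)$, where $X\subseteq\R^n$ is closed, $f$ is locally Lipschitz on an open set containing $X$, and solutions starting in $X$ exist and stay in $X$ for all positive time.
\end{enumerate}
\end{coro}

\begin{proof}
A function of bounded variation on a compact interval is bounded. The map $\Phi_t$ is continuous, by continuous dependence on initial states \cite[Chapter V]{hartman}, so it is bounded on the compact set $X\cap B$ for every box $B$. In both cases, extend the function by zero to the whole space, apply Theorem \ref{thm:main}, and restrict.
\end{proof}

The statement on flow maps in \cite[Theorem 1]{ymo} does not ask that $X$ be closed. Some additional assumption is needed, however, as Example \ref{ex:flow} in the Appendix shows.

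\section{Conclusion}

We gave one formula for a tight decomposition function of any map $\R^n\to\R^m$ that is bounded on boxes. It proves the sufficient condition of Yang, Mickelin and Ozay on arbitrary sets, from the inequality \eqref{eq:sandwich} and the monotonicity of suprema and infima. The gain is in the proof: finding decomposition functions that are both accurate and cheap to evaluate still requires structure in $f$.

\section*{Appendix}

A function given only on a set $X$ may have no extension to $\R^n$ that is bounded on boxes. The next result covers this situation, with a decomposition function that need not be tight.

\begin{prop}\label{prop:general}
Let $X\subseteq\R^n$. A function $f:X\to\R^m$ is mixed monotone on $X$ if and only if it is bounded on $X\cap[\lo,\hi]$ for all $\lo\le\hi$ in $X$.
\end{prop}

\begin{proof}
Necessity follows from Proposition \ref{prop:encl}. For sufficiency, let $f_i^{\pm}=\max\{\pm f_i,0\}$ and define, with $\sup\emptyset=0$,
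\[
g_i(\vx,\vy)=\sup_{\substack{\vz\in X\\ \vy\le\vz\le\vx}}f_i^+(\vz)-\sup_{\substack{\vz\in X\\ \vx\le\vz\le\vy}}f_i^-(\vz).
\]
Both terms are finite, and $g_i(\vx,\vx)=f_i^+(\vx)-f_i^-(\vx)=f_i(\vx)$. Raising $\vx$ or lowering $\vy$ enlarges the first set and shrinks the second. Since $f_i^\pm\ge0$, this cannot decrease $g_i$.
\end{proof}

In particular, item 2 of Corollary \ref{coro:other} also holds for a non-closed $X$ that contains $[\lo,\hi]$ whenever $\lo\le\hi$ are in $X$, such as the open positive orthant. It does not hold for every $X$.

\begin{Example}\label{ex:flow}
On the open set $X=\{\vx\in\R^2\mid x_2\ne0\}$, consider
\[
\dot x_1=\frac{x_1^2}{1+x_1^2x_2^2},\qquad \dot x_2=0 .
\]
The vector field is the restriction of a smooth function on $\R^2$, so it is locally Lipschitz and, by Theorem \ref{thm:main}, mixed monotone. As $x_2$ is constant and $0\le\dot x_1\le x_2^{-2}$, solutions exist and stay in $X$ for all time. For $0<s\le1$, let $\xi\ge1$ be the first component of $\Phi_1(1,s)$. Integrating $(x_1^{-2}+s^2)\dot x_1=1$ over $0\le t\le1$ gives $s^2\xi(\xi-1)=1$, so $\xi>1/s$. Thus $\Phi_1$ is unbounded on the points of $X$ between $(1,-1)$ and $(1,1)$. By Proposition \ref{prop:general}, it is not mixed monotone on $X$.
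\end{Example}

\end{document}
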